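# How Much Expressivity Does Influence Estimation Need? Weisfeiler–Leman Bounds for Diffusion on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) are trained to predict which nodes a diffusion will reach, and architectures that go beyond the Weisfeiler–Leman (WL) test are now evaluated on this task. We bound the WL order that the task requires, for the three standard diffusion models and on all undirected graphs. For the linear threshold model, order $O(\log^5(1/\varepsilon))$ determines every activation probability to within $\varepsilon$, whatever the size of the graph, and order $\Omega(\log(1/\varepsilon))$ is necessary. For independent cascades and SIS epidemics, no fixed order gives any nontrivial guarantee: two $n$-node graphs can agree at order $\Omega(\log n)$ although a single seed reaches almost all nodes of one and almost none of the other. This failure is confined to narrow parameter windows. Order $O(\delta^{-1}\log(n/\varepsilon))$ determines cascade influence up to error $\varepsilon$ and a shift $\delta$ in the log-odds of transmission, and a polylogarithmic analogue holds for SIS. In particular, order $k$ determines the entire percolation curve of any graph up to $L^1$ error $O((\log n)/k)$.

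## 1 Introduction

Influence estimation asks for the probability that a diffusion started at a seed set reaches a given node [19]. It is a standard application of GNNs [23, 29]. Hevapathige, Zehmakan, Wijesinghe and Halgamuge [18] recently used it as a test of expressivity. Their ISP-GNN exceeds 1-WL and performs well under the linear threshold (LT), independent cascade (IC) and susceptible–infected–susceptible (SIS) models. This raises the question of which level of the WL hierarchy the task needs. Three obstacles keep existing theory from answering it:

- **Distinguishing Is Not Estimating.** Expressivity theorems usually say which quantities a network determines exactly. A regression task only needs indistinguishable inputs to have close targets.
- **Diffusion Is Not Local.** Influence can travel along paths of unbounded length, and it depends on how these paths overlap. Its expansion in subgraph counts involves patterns of unbounded treewidth.
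- **Simulation Breaks Symmetry.** Monte Carlo simulation estimates influence efficiently. This gives no WL bound, because randomized procedures can separate graphs that no fixed WL order separates [1, 13].

In this paper, we bound the required order from both sides. The three models turn out to behave differently. Our main contributions are:

- **Size-Independent Order for LT:** The order needed for error $\varepsilon$ is $(\log(1/\varepsilon))^{\Theta(1)}$. The upper bound does not depend on the number of nodes, the degrees or the duration of the diffusion.
- **Impossibility for IC and SIS:** Every estimator of order $o(\log n)$ has worst-case mean absolute error at least $1/2-o(1)$, no better than a constant prediction. This includes ISP-GNN with every invariant used in [18].
- **Logarithmic Order for Percolation:** If the transmission probabilities may be perturbed by an arbitrarily small fixed amount, order $O(\log n)$ suffices for IC on every graph. Order $O(\log^2 n)$ suffices for SIS over any polynomial horizon.

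## 2 Related Work

### 2.1 Expressive Power of Higher-Order GNNs

Message passing is bounded by 1-WL [26, 30], and higher-order networks match the higher levels of the hierarchy [5, 24]. No fixed level separates all graphs [8]. The subgraph counts determined at each level have been characterized by Neuen [27] and by Lanzinger and Barceló [21]. Atserias and Dawar [3] proved that several optimization problems cannot even be approximated at a fixed level.

We study the approximation of a stochastic process on the graph. Our lower bounds combine the Cai–Fürer–Immerman (CFI) construction [8] with Moore–Shannon amplification [25]. Our cascade upper bound averages a linear system over WL color classes, as in [4], and uses the one-sided noise operator [22].

### 2.2 Influence Estimation and Locality of Percolation

Exact influence is #P-hard to compute under IC and LT [9, 10]. Randomized approximation of the closely related two-terminal reliability is studied in [14]. The results closest to ours are locality theorems. Alimohammadi, Borgs and Saberi [2] showed that local neighborhoods predict outbreak sizes on locally convergent large-set expanders, at continuity points of the limiting curve. Easo and Hutchcroft [12] showed that the critical probability is local for infinite transitive graphs that are not one-dimensional.

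Such results need structural assumptions, since local information cannot detect a distant bottleneck. We replace local neighborhoods by WL colors and need no assumption on the graph. To our knowledge, no nontrivial WL upper bound for influence estimation on general graphs was previously known.

## 3 Estimation Framework

An *instance* $(G,S,v)$ consists of a finite simple undirected graph $G=(V,E)$ on $n\ge2$ nodes, a seed set $S\subseteq V$ and a query node $v$. Edge weights and transmission probabilities are treated as edge labels. Primed symbols refer to a second instance. Background facts are collected in Appendix A.

### 3.1 Estimators of Bounded Order

Two tuples of at most $k$ nodes, possibly from different instances, have the same *$k$-type* if they satisfy the same formulas of $k$-variable counting logic. For $k\ge3$ this is the information computed by $k$-WL in the numbering of [18], also called $(k-1)$-FWL [8]. We write $(G,S,v)\equiv_k(G',S',v')$ if $v$ and $v'$ have the same $k$-type.

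**Definition 3.1 (Order).** An estimator has *order $k$* if its output depends only on the $k$-type of the query node.

Every GNN bounded by $k$-WL has order $k$, whatever its depth, width or training. Conversely, on any finite set of instances, every estimator of order $k$ can be approximated arbitrarily well by a higher-order network of the matching level [5, 24].

**Proposition 3.2 (Order of ISP-GNN).** *On connected graphs with the seed indicator as input, ISP-GNN has order 3 for each of the nine invariants listed in [18], and for every learned combination of them.*

### 3.2 Diffusion Models

In each model, $\theta=\theta(G,S,v)$ denotes the activation probability of $v$.

**Linear threshold.** Edges have symmetric weights $c_{xy}>0$, equal to 1 in the standard model. Put $c_x=\sum_yc_{xy}$ and $P(x,y)=c_{xy}/c_x$. Each node $x$ draws a uniform threshold in $[0,1]$. It becomes active when the sum of $P(x,y)$ over its active neighbors reaches that threshold. By the live-edge representation [19], $\theta$ is the probability that the random walk with kernel $P$, started at $v$, reaches $S$ without repeating a node.

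**Independent cascade.** A newly active node $x$ activates each neighbor $y$ independently with probability $p_{xy}\in(0,1)$. Unless stated otherwise, $p_{xy}=p_{yx}$. Then $\theta$ is the probability that $v$ is joined to $S$ when each edge is kept independently with its probability.

**SIS.** We use the discrete-time model with reinfection [15]. The seeds are infected at time 0. In each step, every infected node independently transmits to each neighbor with probability $p$, and retains its own infection with probability $p_0$, where $p,p_0\in(0,1)$. A node is infected after the step if it retained or received an infection. Here $\theta$ is the probability that $v$ is infected at a given time $T\ge2$.

**Definition 3.3 (Parameter Shift).** For $p\in(0,1)$ and $\delta\ge0$, define $p^{[\delta]}$ by
$$\frac{p^{[\delta]}}{1-p^{[\delta]}}=e^{\delta}\frac{p}{1-p}.$$
For IC and SIS, $\theta^{[\delta]}$ is the activation probability after all probabilities of the model are shifted in this way.

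Note that $p\le p^{[\delta]}\le\min(e^\delta p,\ p+\delta/4)$.

## 4 Theoretical Analysis

We treat LT first, then the lower and upper bounds for IC and SIS. All proofs are in Appendix B.

### 4.1 Linear Threshold Diffusion

**Theorem 4.1 (Size-Independent Order for LT).** *There are absolute constants $C,c>0$ such that, under LT, $(G,S,v)\equiv_k(G',S',v')$ implies*
$$|\theta-\theta'|\le C\exp(-c\,k^{1/5}).$$
*Hence an estimator of order $O(\log^5(1/\varepsilon))$ has error at most $\varepsilon$ at every node of every graph.*

The relevant walks can be arbitrarily long, and self-avoidance constrains every pair of their steps. The proof replaces the number of self-intersections by a count that has exponential tails, almost the same zero set, and low moments determined by WL.

**Theorem 4.2 (Lower Bound for LT).** *For every $k\ge3$ there are unweighted instances $(G,S,v)\equiv_k(G',S',v')$, with $O(k)$ nodes and maximum degree at most 24, such that $|\theta-\theta'|\ge2^{-O(k)}$ under LT. Hence error $\varepsilon$ requires order $\Omega(\log(1/\varepsilon))$.*

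### 4.2 Impossibility for Cascades and Epidemics

In the other two models, small differences can be amplified to the largest possible gap.

**Theorem 4.3 (No Fixed Order for IC or SIS).** *Fix a rational $p\in(0,1)$, used on every edge. There is $c>0$ such that, for all large $n$, there are connected graphs $G,G'$ on the same $n$ nodes, with the same single seed $s$, for which all but $O(\sqrt n)$ nodes $v$ satisfy*
$$(G,\{s\},v)\equiv_{\lfloor c\log n\rfloor}(G',\{s\},v),\qquad \theta\le n^{-c},\qquad\theta'\ge1-n^{-c}$$
*under IC. The same statement holds under SIS, with a horizon $T\le n$ and for every $p_0$.*

An estimator of order $\lfloor c\log n\rfloor$ makes the same prediction at these nodes in both graphs. Its mean absolute error is therefore at least $1/2-o(1)$ on one of them. By Proposition 3.2, this applies to ISP-GNN.

### 4.3 Logarithmic Order for Cascades and Epidemics

The graphs in Theorem 4.3 have a very sharp transition at $p$. The next theorem shows that, once the order is a large enough multiple of $\log n$, a sharp transition is the only way in which IC estimation can fail.

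**Theorem 4.4 (WL Determines Percolation).** *Under IC, let $(G,S,v)\equiv_k(G',S',v')$, where $k\ge2D+3$ for an integer $D\ge1$. Then, for every $\delta>0$,*
$$\sqrt{\theta'}\le\sqrt{\theta^{[\delta]}}+n^2e^{-\delta D/2}.$$
*Hence, for $\varepsilon,\delta\in(0,1)$, there is an estimator $\hat\theta$ of order $O(\delta^{-1}\log(n/\varepsilon))$ such that every $n$-node instance satisfies*
$$\theta\le\hat\theta\le\theta^{[\delta]}+\varepsilon.\tag{1}$$

Up to $\varepsilon$, the prediction is thus the true influence for transmission probabilities within a factor $e^\delta$ of the given ones. Averaging over the parameter removes the shift.

**Corollary 4.5 (The Percolation Curve).** *Let $\theta(p)$ be the IC activation probability when every edge has probability $p$. For every $k$ there is an estimator of order $k$ such that, on every instance,*
$$\int_0^1|\hat\theta(p)-\theta(p)|\,dp=O\!\left(\frac{\log n}{k}\right).$$

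The method extends to directed transmission.

**Theorem 4.6 (SIS and Asymmetric Cascades).** *Under SIS with horizon $T$, guarantee (1) is achieved at order*
$$O\big(\delta^{-1}(\log T\cdot\log(nT)+\log(1/\varepsilon))\big).$$
*The same bound, with $T=n$, holds for IC with arbitrary asymmetric probabilities.*

## 5 Conclusion, Limitations, and Future Work

The expressivity needed for influence estimation depends on the diffusion model. For LT, a fixed order achieves any prescribed accuracy on all graphs. For IC and SIS, no fixed order beats a constant prediction in the worst case. Logarithmic order for IC, and polylogarithmic order for SIS over polynomial horizons, suffice once the parameters may shift slightly.

The cascade bounds do not match, because Theorem 4.3 concerns an exact parameter and Theorem 4.4 allows a shift. The derivative of $\theta^{[\delta]}$ in $\delta$ is the covariance of the activation indicator with the number of open edges, so it is at most $\sqrt{|E|}/4$. For constant error without a shift, our IC bounds are therefore $\Omega(\log n)$ and $O(\sqrt{|E|}\log n)$. We leave open whether $O(\log n)$ suffices there, and whether the factor $\log n$ is needed for a fixed shift. We also leave open the optimal exponent for LT, where our proof requires symmetric weights and uniform thresholds.

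Our results concern order. They do not bound network width, depth or sample complexity. The lower bounds are worst-case statements, consistent with the experiments in [18], and they do not cover networks with random features or node identifiers.

# Appendix

## A Background

### A.1 Types

Write $\operatorname{tp}$ for the $k$-type. Equality of types is characterized by the bijective $k$-pebble game [17]. The following properties hold across instances. The first two are immediate from the definition.

- **(T1)** The type of a tuple determines the equalities, adjacencies, labels and seed memberships among its entries. It also determines the type of every tuple formed from these entries.
- **(T2)** If $\bar x$ has fewer than $k$ entries, then $\operatorname{tp}(\bar x)$ determines, for each type $\tau$, the number of nodes $y$ with $\operatorname{tp}(\bar x,y)=\tau$.
- **(T3)** Let $\bar y$ have at most $k-2$ entries. For all types $\tau_1,\dots,\tau_t$, the number of sequences $x_1,\dots,x_t$ with $\operatorname{tp}(\bar y,x_{i-1},x_i)=\tau_i$ for all $i$ is determined by $\operatorname{tp}(\bar y,x_0)$.

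For (T3), choose the $x_i$ one at a time. By (T1), $\tau_i$ determines $\operatorname{tp}(\bar y,x_i)$. By (T2), this determines the number of choices for $x_{i+1}$.

### A.2 CFI Graphs

Let $J$ be a connected graph. The nodes of $J^\emptyset$ are the pairs $(u,\xi)$, where $u\in V(J)$ and $\xi$ is a 0/1 vector of even weight indexed by the edges at $u$. Two nodes $(u,\xi)$ and $(u',\xi')$ are adjacent if $e=uu'$ is an edge and $\xi_e=\xi'_e$. The nodes with first entry $u$ form the *fiber* over $u$. The graph $J^z$ is defined in the same way, with odd weights in the fiber over $z$.

We use two facts [8; 27, Lemmas 4.3 and 4.4 and their proofs]. The graphs $J^z$ for different $z$ are related by fiber-preserving isomorphisms. If $J$ has treewidth at least $k$, then Duplicator wins the bijective $k$-pebble game on $J^\emptyset$ and $J^z$ using fiber-preserving bijections.

A *section* chooses one node in each fiber so that the choices over adjacent nodes are adjacent. The zero vectors form a section of $J^\emptyset$. The graph $J^z$ has no section, since the total weight of a section counts each edge value twice.

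## B Proofs

### B.1 Framework

**Proof of Proposition 3.2.** Consider the functions of nodes and node pairs that are determined by 3-types. By (T1) and (T2), they are closed under pointwise operations, limits, matrix products, global aggregation, and aggregation over neighbors or incident triangles.

These operations give degrees, clustering coefficients and their neighborhood averages. They give each peeling round of the core, onion and truss decompositions. Matrix powers give PageRank, eigenvector centrality, distances and shortest-path counts. Summing over pairs of endpoints then gives betweenness. Ranking and learned combination act pointwise, and each ISP-GNN layer aggregates over neighbors and triangles. ∎

### B.2 Upper Bound for Linear Threshold Diffusion

We may assume $k\ge3$. Let $W$ be the set of non-seed nodes whose component contains a seed. By (T3), membership in $W$ is determined by the type. If $v\notin W$, then $\theta=\theta'\in\{0,1\}$, so assume $v\in W$.

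Walks stop on reaching $S$, and all matrices are indexed by $W$. In particular, $P$ has zero diagonal and spectral radius below 1. We identify functions on $W$ with diagonal matrices. A tilde denotes the symmetric matrix obtained from a reversible kernel by diagonal conjugation.

A time $j$ is a *repeat* if $X_j\in\{X_0,\dots,X_{j-1}\}$. Let $N$ be the number of repeats. The *$\lambda$-killed walk* is killed with probability $\lambda(x)$ at each visit to $x$, before moving. Put
$$Q=(1-\lambda)P,\qquad\Gamma=\sum_{t\ge0}Q^t,\qquad R=\sum_{t\ge2}Q^t,\qquad q_\lambda(x)=R(x,x)=\Gamma(x,x)-1.$$

The first lemma bounds all collision patterns at once. Its operator estimate is of the kind used for the noncommutative Khintchine inequality [7].

**Lemma B.1 (Collision Bound).** *Suppose $0\le\lambda\le1/2$ and $q_\lambda\le\sigma\lambda$, where $\sigma\ge1$. From any start and for every integer $r\ge1$, the $\lambda$-killed walk satisfies $\Pr(N\ge30\sigma r^2)\le e^{-r}$.*

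*Proof.* Write $q=q_\lambda$. The walk is killed at most once, so for every start $a$,
$$\sum_x\Gamma(a,x)q(x)\le\sigma\sum_x\Gamma(a,x)\lambda(x)\le\sigma.\tag{2}$$

The kernel $Q+\lambda$ is reversible and substochastic, so $\lambda\preceq I-\tilde Q$. Also $\tilde R=\tilde Q^2(I-\tilde Q)^{-1}\succeq0$. Let $\psi_x=\tilde R^{1/2}e_x$ and $A_x=\psi_x\psi_x^{\top}$. Then $\|\psi_x\|^2=\|A_x\|=q(x)$, and
$$B:=\sum_xA_x^2=\sum_xq(x)A_x=\tilde R^{1/2}q\tilde R^{1/2}\preceq\sigma\tilde Q^2\preceq\sigma I.\tag{3}$$

*Step 1: a bound for each pattern.* Partition $\{1,\dots,m\}$ into $b$ blocks of size one or two. We claim that, for every $a$,
$$\sum\ \Gamma(a,x_1)\prod_{i=1}^{m-1}R(x_i,x_{i+1})\prod_{\{i\}\text{ a block}}q(x_i)\le\sigma^b,\tag{4}$$
where the sum is over all $(x_1,\dots,x_m)$ that are constant on blocks. We use induction on $m$, with value 1 for $m=0$.

If $\{1\}$ is a block, bound $R(x_1,x_2)$ by $\Gamma(x_1,x_2)$, apply induction to the later positions, and use (2).

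Otherwise let $\{1,j\}$ be a block. Call a position strictly between 1 and $j$ *open* if its partner is greater than $j$. Fix $x_1=x_j=x$ and the nodes at the open positions. The factors from position 1 to position $j$ form a closed walk, so diagonal conjugation does not change their product:
$$\prod_{i=1}^{j-1}R(x_i,x_{i+1})=\psi_x^\top A_{x_2}\cdots A_{x_{j-1}}\psi_x.$$

Sum this expression, with the singleton weights, over the $b_0$ blocks lying strictly between 1 and $j$. The result is again a product of operators between $\psi_x^\top$ and $\psi_x$:

- An open position $i$ contributes $A_{x_i}$, of norm $q(x_i)$.
- A singleton contributes $B$, of norm at most $\sigma$.
- Each pair gets its own auxiliary tensor factor $\mathbb R^W$. Its right position contributes the map $\phi\mapsto\sum_yA_y\phi\otimes e_y$, and its left position contributes the adjoint. By (3), both have norm at most $\sqrt\sigma$.

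Every operator acts as the identity on the auxiliary factors of other pairs, so this representation also covers crossing pairs. The sum is therefore at most
$$\sigma^{b_0}\,q(x)\prod_{i\text{ open}}q(x_i).$$

Assign each factor $q(x_i)$ to the partner of $i$, which now becomes a singleton. Since $R\le\Gamma$ entrywise, the remaining sum over positions after $j$ is bounded by a sum of the form (4), started at $x$ and having $b-b_0-1$ blocks. Induction, followed by (2) for the sum over $x$, proves (4).

*Step 2: the tail.* An *$r$-system* is a set of $r$ pairs of times such that the walk occupies the same node at both times of each pair, and any two of the $2r$ times differ by at least 2. There are $(2r-1)!!\le r^r$ pairings of $2r$ ordered times. By (4), the expected number of $r$-systems is at most $(\sigma r)^r$.

A node visited $\ell$ times supplies $\lfloor\ell/2\rfloor\ge(\ell-1)/2$ disjoint pairs, so there are at least $N/2$ disjoint pairs in total. The two times in a pair are never consecutive. Each pair has a time adjacent to at most four other pairs. Greedy selection therefore leaves at least $N/10$ mutually separated pairs.

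If $N\ge30\sigma r^2$, there are at least $\binom{\lceil3\sigma r^2\rceil}{r}\ge(3\sigma r)^r$ different $r$-systems. Markov's inequality finishes the proof. ∎

Next we find killing probabilities that measure the local risk of a repeat and are visible to WL.

**Lemma B.2 (Self-Consistent Killing).** *There is a function $\kappa$ of the node type, common to both instances and with values in $[0,1/2]$, such that:*

1. *$q_{\kappa/L}\le8L^2\cdot(\kappa/L)$ for every $L\ge1$.*
2. *From any start, the probability that the $\kappa$-killed walk is killed and has $N=0$ is at most $1-c_0$, where $c_0>0$ is an absolute constant.*

*Proof.* Let $\rho_\lambda(x)=1-1/\Gamma(x,x)$ be the probability that the $\lambda$-killed walk from $x$ returns to $x$. The same node types occur in both instances. If $\lambda$ is a function of the type, then so is $\rho_\lambda$, by (T3). Thus $\lambda\mapsto\rho_\lambda$ is a continuous self-map of a finite-dimensional cube. Brouwer's theorem gives $\kappa=\rho_\kappa$.

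Since $\rho_\kappa\le1-\kappa$, we have $\kappa\le1/2$. Hence $q_\kappa=\kappa/(1-\kappa)\le2\kappa$.

For statement 1, put $d_L=(1-\kappa/L)^{-1}$. From $R=Q\Gamma Q$ we obtain
$$q_{\kappa/L}(x)=d_L(x)^{-1}\big[\tilde P(d_L-\tilde P)^{-1}\tilde P\big](x,x).$$
We have $d_L-1\ge\kappa/L\ge(d_1-1)/(2L)$ and $I-\tilde P\succ0$. Therefore $d_L-\tilde P\succeq(d_1-\tilde P)/(2L)$. Inverting gives $q_{\kappa/L}\le2L\,d_1q_\kappa\le8L\kappa$.

For statement 2, Lemma B.1 with $\sigma=2$ gives $\mathbb E N^2\le C_0$ for an absolute constant $C_0\ge1$. Charging each repeat to the preceding visit to the same node gives
$$\mathbb E N=\sum_x\Gamma(a,x)\rho_\kappa(x)=\sum_x\Gamma(a,x)\kappa(x)=\Pr(\text{killed}).$$
If this is at least $1/2$, Cauchy–Schwarz gives $\Pr(N>0)\ge1/(4C_0)$. Otherwise the walk is killed with probability below $1/2$. In both cases $c_0=1/(4C_0)$ works. ∎

**Proof of Theorem 4.1.** Fix an integer $L\ge2$.

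*Step 1: stop the walk.* Run the unkilled walk from $v$, and mark each visit to $x$ independently with probability $\kappa(x)$. Stop at the $L$-th mark or on reaching $S$. Let $\mathcal H$ be the event that the stopped walk reaches $S$. From now on, $N$ refers to this walk.

The segment from the start, or from the step after a mark, up to the next mark is a $\kappa$-killed walk. By Lemma B.2(2), the probability of collecting $L$ marks without a repeat is at most $(1-c_0)^L$. Thus
$$|\theta-\Pr(\mathcal H,\ N=0)|\le(1-c_0)^L.\tag{5}$$

The process $Z_j=(X_j,\text{number of marks before time }j)$ is a Markov chain. Let $\mathcal F_j$ be its history up to time $j$.

Given a trajectory $x_0,\dots,x_t$, the probability of fewer than $L$ marks before time $t$ is at most
$$(1-1/L)^{-(L-1)}\,\mathbb E(1-1/L)^{\#\text{marks}}\le e\prod_{i<t}\big(1-\kappa(x_i)/L\big).$$
So each initial trajectory is at most $e$ times as likely as it is for the $(\kappa/L)$-killed walk. Apply this to the minimal trajectories with a given number of repeats. Lemmas B.1 and B.2(1) yield $\Pr(N\ge240L^2r^2)\le e^{1-r}$ for all integers $r\ge1$. Integrating this tail gives
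$$\mathbb E N^r\le(C_1L^2r^2)^r\tag{6}$$
for an absolute constant $C_1\ge1$. This holds from every state of the chain, since initial marks only shorten the walk.

*Step 2: discard repeats that predict many others.* Let $H(z,y)$ be the probability that the chain started at $z$ visits the node $y$ at a positive time. Define
$$\Phi_j=\sum_{i\le j}H(Z_j,X_i),\qquad M=2eC_1L^4,\qquad Y=\#\{j:\ j\text{ is a repeat and }\Phi_j\le M\}.$$

Let $\tau$ be the first repeat. Each node occurs at most twice among $X_0,\dots,X_\tau$, and the next visit to any such node is a repeat. Hence $\Phi_\tau\le2\,\mathbb E[N\mid\mathcal F_\tau]$ on $\{\tau<\infty\}$. Jensen's inequality, Markov's inequality and (6) with $r=L$ give
$$\Pr(Y=0<N)\le\Pr(\tau<\infty,\ \Phi_\tau>M)\le e^{-L}.\tag{7}$$

A repeat after time $j$ is either the first visit after $j$ to a node of $\{X_0,\dots,X_j\}$, or a repeat of the chain restarted at $Z_j$. So if $j$ is counted by $Y$, the expected number of later repeats given $\mathcal F_j$ is at most $M+C_1L^2\le2M$. Also $\mathbb E Y\le2M$. Summing over the last of $\ell$ counted times, as in Khas'minskii's argument [20], gives by induction
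$$\mathbb E\binom Y\ell\le(2M)^\ell.$$

Put $\varrho=1+1/(4M)$. Then $\mathbb E\varrho^Y\le\sum_\ell2^{-\ell}=2$. Consequently
$$g(\zeta)=\mathbb E[\zeta^Y\mathbf 1_{\mathcal H}]$$
is analytic for $|\zeta|<\varrho$, and is continuous and bounded by 2 on the closed disc. By (5) and (7),
$$|\theta-g(0)|\le(1-c_0)^L+e^{-L}.\tag{8}$$

*Step 3: WL determines the low moments.* The $\ell$-th Taylor coefficient of $g$ at 1 is $\mathbb E[\binom Y\ell\mathbf 1_{\mathcal H}]$. We show that it is determined by $\operatorname{tp}(v)$ for $\ell\le k-2$.

By (T3), $H((x,m),y)$ depends only on $m$ and $\operatorname{tp}(y,x)$. Expand the coefficient as a sum over the length $t$ of the walk, the set of marked times, the counted times $j_1<\dots<j_\ell$, the nodes $\bar y=(y_1,\dots,y_\ell)$ occupied at those times, and the trajectory $v=x_0,\dots,x_t$.

Fix the length and all the times. The sequence of types $\operatorname{tp}(\bar y,x_{i-1},x_i)$ then determines:

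- the probability of the marked trajectory, and whether it first reaches $S$ at time $t$;
- whether $x_{j_a}=y_a$, and whether $y_a$ was visited earlier;
- each sum $\Phi_{j_a}$, when $x_{j_a}=y_a$.

By (T2) and (T3), the number of choices of $\bar y$ and the trajectory with a given type sequence is determined by $\operatorname{tp}(v)$. This proves the claim.

*Step 4: extrapolate.* Let $g_2$ be the corresponding function for the second instance. Then $g-g_2$ has a zero of order at least $k-1$ at 1. The function $\varrho(\zeta-1)/(\varrho^2-\zeta)$ has modulus 1 on $|\zeta|=\varrho$ and modulus $1/\varrho$ at 0. Dividing $g-g_2$ by its $(k-1)$-th power and applying the maximum principle gives $|g(0)-g_2(0)|\le4\varrho^{-(k-1)}$. With (8),
$$|\theta-\theta'|\le2(1-c_0)^L+2e^{-L}+4\Big(1+\frac1{8eC_1L^4}\Big)^{-(k-1)}.$$
Taking $L=\lceil k^{1/5}\rceil$ proves the bound. The estimator returns the activation probability of one fixed representative of each type. ∎

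### B.3 Lower Bounds

Fix a 2-connected cubic graph $J_0$ with $O(k)$ nodes and treewidth greater than $2k$. Such graphs exist because random cubic graphs are 3-connected expanders with high probability [6], and expanders have linear treewidth [16].

To *cut* an edge $ab$ means to replace it by pendant edges $sa$ and $bt$ to new terminals $s,t$. This lowers the treewidth by at most one. Each terminal has a one-node fiber. We always take $z$ to be a non-terminal.

Every base graph $J$ below has treewidth at least $2k$, so Duplicator wins with $2k$ pebbles on $J^\emptyset$ and $J^z$. We modify both graphs in the same way: we join new terminals to whole fibers, attach leaves according to fiber and degree, or replace edges by gadgets chosen according to their fibers. Duplicator still wins with $k$ pebbles while fixing the terminals, because a pebble on a new node is simulated by at most two pebbles on the nodes where it is attached.

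We also use the fact that a nonzero polynomial of degree at most 8 in each variable cannot vanish on a grid with 9 values per variable.

**Proof of Theorem 4.2.** Obtain $J$ by cutting an edge of the 4-regular graph $J_0\,\square\,K_2$. The seed is $s$ and the query node is $t$. Each non-terminal fiber has 8 nodes, of degree at most 16. Attach leaves so that all nodes over $u$ have a common degree $d_u\in\{16,\dots,24\}$, and put $y_u=1/d_u$.

Then $\theta$ is the sum, over simple paths from $t$ to $s$, of the product of the variables $y_u$ along the interior of the path. This polynomial has degree at most 8 in each variable. We compare the coefficients of $\prod_uy_u^2$ in the two graphs.

A contributing path projects to a walk $w$ in $J$ that visits each non-terminal exactly twice. For a set $U$ of non-terminals, let $H_{w,U}$ be the abstract path of $w$ with the two visits to each $u\in U$ identified. A *lift* of $H_{w,U}$ is a homomorphism to the CFI graph that sends each vertex into its prescribed fiber. By inclusion–exclusion, the number of simple paths over $w$ is
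$$\sum_U(-1)^{|U|}\,\#\{\text{lifts of }H_{w,U}\}.$$

Suppose that, for some non-terminal $u$, each vertex of $H_{w,U}$ over $u$ omits one of the four edges at $u$. We may take $z=u$. Flipping an omitted coordinate at each such vertex is then a bijection between the lifts to $J^\emptyset$ and the lifts to $J^z$.

This cancels every term except those in which $U$ contains all non-terminals and $w$ uses every edge. In those terms $w$ is an Euler trail, and the lifts are the sections. Euler trails exist, since $J$ is connected and only $s,t$ have odd degree. These terms all have the same sign, and only $J^\emptyset$ has sections. So the two polynomials differ.

Choose the degrees $d_u$ so that the two values differ. Both are rational with common denominator $\prod_ud_u^8=2^{O(k)}$, which gives the gap. ∎

For Theorem 4.3, the *IC value* of a graph with terminals $s,t$ is the probability that $s$ activates $t$. Such a graph is *graded* of height $h$ if its nodes lie in levels $0,\dots,h$, every edge joins consecutive levels, and $s,t$ are the only nodes in levels $0,h$. Its *SIS value* is the probability that $t$ is infected at time $h$. An infection can achieve this only by advancing one level per step. So the SIS value is the probability of an open level-increasing path when edges are open independently with probability $p$. It does not depend on $p_0$.

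**Lemma B.3 (Small Gaps).** *For each of IC and SIS, there are two connected graphs with $O(k)$ edges and nonadjacent terminals, graded of equal height in the SIS case, whose values differ. Duplicator wins the $k$-pebble game on them while fixing the terminals.*

*Proof.* **IC.** Obtain $J$ by cutting an edge of $J_0$. Give every CFI edge over $e\in E(J)$ the probability $x_e$. The value is a polynomial of degree at most 8 in each $x_e$. In its expansion, a set $A$ of CFI edges contributes the product of its variables times
$$d(A)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\,\mathbf 1[B\text{ joins }s\text{ to }t].$$
If $A$ has a non-terminal node of degree 1, its edge is irrelevant to the connection, so $d(A)=0$.

A set contributing to $\prod_ex_e$ has exactly three edge ends in each non-terminal fiber. Unless they meet at one node, some node has degree 1. The coefficient of this monomial is therefore $d(E(J))$ times the number of sections.

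Let $f=st$ be a new edge, and let $\operatorname{rk}$ be the graphic rank function. The indicator above equals $1+\operatorname{rk}(B)-\operatorname{rk}(B\cup\{f\})$. Hence
$$d(E(J))=\pm\sum_{B\subseteq E(J+f)}(-1)^{|B|}\operatorname{rk}(B).$$
Up to sign, this is Crapo's beta invariant, which is nonzero for every 2-connected graph [11]. The graph $J+f$ is a subdivision of $J_0$, so the two polynomials differ.

Replace each edge over $e$ by a path of length $\ell_e\in\{1,\dots,9\}$. This realizes $x_e=p^{\ell_e}$, and some choice of lengths gives different values.

**SIS.** Let $J$ be the bipartite graph obtained by subdividing every edge of $J_0$. In each CFI graph, join a new node $s$ to all nodes over one side, and a new node $t$ to all nodes over the other. Give the edges over $e$ probability $x_e$, and the terminal edges at the fiber over $u$ probability $y_u$.

By inclusion–exclusion over the middle edges, the probability of no open level-increasing path is
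$$\sum_A(-1)^{|A|}\prod_{\text{edges of }A}x_e\prod_{\text{nodes covered by }A}y_u.$$
Each variable has degree at most 8. The coefficient of $\prod_ex_e\prod_uy_u$ is, up to sign, the number of sections. So the two polynomials differ.

Replacing an edge by $\ell\in\{1,\dots,9\}$ parallel paths of length two realizes the probability $1-(1-p^2)^\ell$. Some choice of one $\ell$ per variable gives graded graphs of height 6 with different values. ∎

**Proof of Theorem 4.3.** Constants may depend on $p$. Let $0<\alpha<\alpha'<1$ be the values from Lemma B.3. Since $p$ is rational, each of $\alpha$, $\alpha'-\alpha$ and $1-\alpha'$ is at least $2^{-O(k)}$.

Joining two copies of a graph in series maps its value $x$ to $x^2$. Joining them in parallel maps it to $2x-x^2$. Both operations preserve grading. Applied to both graphs, they also preserve Duplicator's win, since she can play separately in each copy.

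Track $\alpha$, $\alpha'$ and the image $\gamma$ of their initial midpoint. Use the series operation when $\gamma>1/2$, and the parallel operation otherwise. While $\gamma\notin[1/4,3/4]$, its distance from the nearer endpoint of $[0,1]$ grows by a factor of at least $7/4$. So $\gamma$ enters $[1/4,3/4]$ within $O(k)$ steps, and it stays there.

In the coordinate $\operatorname{logit}x=\ln(x/(1-x))$, the two maps have derivatives $2/(1+x)$ and $2/(2-x)$. Both are at least 1 everywhere, and at least $20/19$ on $[0.1,0.9]$. The latter interval contains all points within logit distance 1 of $[1/4,3/4]$.

Let $\Delta$ be the logit distance from $\gamma$ to either $\alpha$ or $\alpha'$. It starts at $2^{-O(k)}$ or more and never decreases. Once $\gamma\in[1/4,3/4]$, it grows by at least $\min(\Delta,1)/19$ per step. After $O(k+\log(1/\eta))$ steps, both distances exceed $\ln(3/\eta)$, and then $\alpha\le\eta$ and $\alpha'\ge1-\eta$. The resulting graphs have $2^{O(k)}\eta^{-O(1)}$ nodes.

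Take $k=\lfloor c\log n\rfloor$ and $\eta=n^{-c}/2$, with $c$ small enough that this size is at most $\sqrt n$. In both graphs, join $t$ to $b=O(\log n)$ new nodes, where $(1-p^2)^b\le\eta$. Join these completely to a final layer that brings the node count to $n$. For SIS, let $T$ be the level of the final layer.

A node $v$ in that layer has $\theta\le\eta$ in one graph and $\theta'\ge(1-\eta)^2$ in the other. Duplicator extends her strategy by the identity on the new nodes, so $v$ has the same $k$-type in both. ∎

### B.4 Upper Bounds for Cascades and Epidemics

We prove one transfer lemma that covers Theorems 4.4 and 4.6.

A *switching network* has a set $\mathcal X$ of states, some source states, one target state, independent coins $\omega_a\in\{0,1\}$ with success probabilities $p_a\in(0,1)$, and a set $\mathcal L$ of links $(x,y,a)$ with $x\ne y$. A link is open, in both directions, when $\omega_a=1$. One coin may control many links. Let $\theta$ be the probability that open links join the target to a source.

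A *rule of width $w$* builds such a network from each $n$-node instance, subject to three conditions:

- A state is a tag together with a tuple of at most $w$ nodes.
- A coin is a tag together with a pair of nodes. The pairs are either all ordered or all unordered.
- Which objects are states, coins, links, sources or the target, and the values $p_a$, are decided by the tags and by the equalities, adjacencies, labels and seed memberships among $v$ and the nodes involved.

Tags come from a finite set that does not depend on the instance.

**Lemma B.4 (Transfer).** *Let $D\ge1$ and $k\ge2D+2w+1$. If a rule of width $w$ is applied to instances $(G,S,v)\equiv_k(G',S',v')$, then for every $\delta>0$,*
$$\sqrt{\theta'}\le\sqrt{\theta^{[\delta]}}+|\mathcal X|\sqrt{2|\mathcal L|}\;e^{-\delta D/2}.$$

*Proof.* By (T1) and (T2), the two networks have the same numbers of states and links.

*Step 1: a smooth potential on the first network.* Obtain $\omega^+\ge\omega$ by turning each failed coin $a$ into a success independently with probability $(p_a^{[\delta]}-p_a)/(1-p_a)$. Then $\omega^+$ has the shifted probabilities. Let $h_x$ indicate that state $x$ is joined to a source, and put
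$$u_x(\omega)=\mathbb E[h_x(\omega^+)\mid\omega].$$

At a source, $u_x=1$. At the target, $\|u_x\|_2^2\le\mathbb E u_x=\theta^{[\delta]}$. A link that is open in $\omega$ stays open in $\omega^+$, so for every link $(x,y,a)$,
$$u_x(\omega)=u_y(\omega)\quad\text{whenever }\omega_a=1.\tag{9}$$

Let $\chi_a=(\omega_a-p_a)/\sqrt{p_a(1-p_a)}$. The products $\chi_A=\prod_{a\in A}\chi_a$ form an orthonormal basis. Define $\chi_a^+$ in the same way from $\omega^+$ and $p_a^{[\delta]}$. Direct calculation gives
$$\mathbb E[\chi_a^+\mid\omega]=\sqrt{\frac{p_a(1-p_a^{[\delta]})}{(1-p_a)p_a^{[\delta]}}}\;\chi_a=e^{-\delta/2}\chi_a.$$
Write $u_x=\sum_A\hat u_x(A)\chi_A$. By independence and Parseval's identity for $h_x$,
$$\sum_{|A|=D}\hat u_x(A)^2\le e^{-\delta D}.\tag{10}$$

Setting $\omega_a=1$ replaces $\chi_a$ by $\gamma_a=\sqrt{(1-p_a)/p_a}$. So (9) says that, for every set $A$ not containing $a$,
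$$\hat u_x(A)+\gamma_a\hat u_x(A\cup\{a\})=\hat u_y(A)+\gamma_a\hat u_y(A\cup\{a\}).\tag{11}$$

*Step 2: move the low coefficients to the second network.* A *record* lists the query node, one or two states, and at most $D$ distinct coins, with each coin written as an ordered pair. Its *class* consists of its tags and the type of its concatenated node tuple. This tuple has length at most $k$.

By (T1) and (T2), each class has equally many records in the two networks. Moreover, deleting a state or a coin maps the uniform distribution on a class to the uniform distribution on the resulting class.

For a state $x'$ and a set $A'$ of at most $D$ coins of the second network, define $\hat u'_{x'}(A')$ as the average of $\hat u_x(A)$ over the records of the first network in the class of $(v',x',A')$. By (T1), this does not depend on how $A'$ is listed. Put
$$u'_{x'}=\sum_{|A'|\le D}\hat u'_{x'}(A')\chi_{A'}.$$

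A class determines whether its state is a source or the target. Also, all coin sets of a given size have equally many listings. Hence $u'_{x'}=1$ at sources, and Jensen's inequality on each class, together with (10), gives
$$\|u'_{\mathrm{target}}\|_2^2\le\theta^{[\delta]},\qquad\sum_{x'}\sum_{|A'|=D}\hat u'_{x'}(A')^2\le|\mathcal X|e^{-\delta D}.\tag{12}$$

Let $(x',y',a')$ be a link, and let $|A'|<D$ with $a'\notin A'$. Average (11) over the records of the first network in the class of $(v',x',y',A',a')$. Each such record describes a link with the same value of $\gamma_a$. By uniformity under deletion, each of the four terms averages to the corresponding primed coefficient. So (11) holds in the second network whenever $|A'|<D$.

*Step 3: bound the connection probability.* By Step 2, setting $\omega_{a'}=1$ in $u'_{x'}-u'_{y'}$ leaves only
$$\sum_{|A'|=D,\ a'\notin A'}\big(\hat u'_{x'}(A')-\hat u'_{y'}(A')\big)\chi_{A'}.$$
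By (12), this has squared norm at most $2|\mathcal X|e^{-\delta D}$. Therefore the energy
$$\mathcal E=\sum_{\text{links }(x',y',a')}\omega_{a'}(u'_{x'}-u'_{y'})^2$$
satisfies $\mathbb E\,\mathcal E\le2|\mathcal L||\mathcal X|e^{-\delta D}$.

If the target is joined to a source, there is an open path between them with fewer than $|\mathcal X|$ links. Telescoping along it and applying Cauchy–Schwarz gives the pointwise inequality
$$\mathbf 1[\text{target joined to a source}]\le|u'_{\mathrm{target}}|+\sqrt{|\mathcal X|\,\mathcal E}.$$
Taking $L^2$ norms proves the lemma. ∎

**Proof of Theorem 4.4.** Use the graph itself as the switching network, with one coin per edge, sources $S$ and target $v$. Then $w=1$, $|\mathcal X|=n$ and $2|\mathcal L|\le n^2$. Lemma B.4 gives the inequality.

Let $\hat\theta$ be the largest activation probability among all instances $k$-equivalent to the given one. This estimator has order $k$. If $\eta=n^2e^{-\delta D/2}\le1$, squaring the inequality gives
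$$\theta\le\hat\theta\le\theta^{[\delta]}+3\eta.$$
Take $D=\lceil2\delta^{-1}\ln(3n^2/\varepsilon)\rceil$. ∎

**Proof of Corollary 4.5.** The claim is trivial for $k<5$. For $k>n$, the type determines the instance up to isomorphism. Otherwise take $D=\lfloor(k-3)/2\rfloor$ and $\delta=6(\ln n)/D$, so that $\eta=1/n$. Extend $\theta$ by $\theta(p)=\theta(1)$ for $p>1$. The estimator above satisfies
$$0\le\hat\theta(p)-\theta(p)\le\theta(p+\delta/4)-\theta(p)+3/n.$$
Since $\theta$ is nondecreasing with values in $[0,1]$, the integral is at most $\delta/4+3/n=O((\log n)/k)$. ∎

**Proof of Theorem 4.6.** Both models are reachability problems in a digraph with an independent coin on each arc. For asymmetric IC, its vertices are the nodes of $G$, and we may assume $v\notin S$. For SIS, its vertices are the pairs $(x,i)$ with $0\le i\le T$, with an arc from $(x,i)$ to $(y,i+1)$ when $x=y$ or $xy\in E$. The seeds lie at time 0 and the query vertex is $(v,T)$.

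In both cases there are $n_0\le n(T+1)$ vertices. Activation means that an open directed walk of length between 1 and $2^h$ leads from a seed to the query vertex, where $h=\lceil\log_2T\rceil$.

We use Savitch's recursion [28]. The two-terminal network $\mathcal N_0(x,y)$ has one link, controlled by the coin of the arc $xy$, if that arc exists. Otherwise it has no link. The network $\mathcal N_d(x,y)$ is the parallel composition of $\mathcal N_0(x,y)$ and, for every vertex $z$, the series composition of $\mathcal N_{d-1}(x,z)$ and $\mathcal N_{d-1}(z,y)$. Different copies have separate internal states but share the coins.

By induction, the terminals of $\mathcal N_d(x,y)$ are joined exactly when there is an open walk from $x$ to $y$ of length between 1 and $2^d$. Put the networks $\mathcal N_h$ from all seeds to the query vertex in parallel, and take the two terminals as source and target.

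Each internal state is named by a seed, at most $h$ intermediate vertices, and a sequence of left or right choices. Store these choices and all time indices in the tag. Whether two states and a coin form a link can be read from their names. This is a rule of width $h+1$, with $|\mathcal X|,|\mathcal L|\le(2n_0)^{h+1}$.

The error term in Lemma B.4 is thus at most $\varepsilon/3$ for some $D=O(\delta^{-1}(h\log n_0+\log(1/\varepsilon)))$. The estimator from the proof of Theorem 4.4 then satisfies (1) at order $2D+2h+3$. ∎
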